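# The Attractor Dimension of First-Order Learning in Risk-Averse Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how complicated learning can become when agents minimize the conditional value at risk (CVaR) of their costs. Wang, Shen, Zavlanos and Johansson proved convergence of a first-order algorithm when the random part of each cost does not depend on the other agents' actions. We drop this requirement. We consider smooth games in which every realization is $m$-strongly monotone, the cost densities are at most $L_0$, and the random part of the cost of agent $i$ has slope at most $\kappa_i$ in the others' actions. For risk levels $\alpha_i$, let $R=\frac{L_0}{4m}\sum_i\kappa_i^2/\alpha_i$. We show that, with a small constant step size $\eta$, the algorithm almost surely approaches an attractor of box dimension at most $(1+\mathcal O(\eta))R$, for arbitrary compact convex action sets. The bound is optimal for every real $R>2$: given $\epsilon>0$ and a small enough step size, we construct a game, with one $\kappa_i$ equal to zero, whose attractor has Hausdorff dimension at least $R-\epsilon$. For the same parameters, we give a quadratic game in which the algorithm, with small steps and from an open set of initial actions, stays away from the unique Nash equilibrium with high probability.

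## I. Introduction

Producers in a market and users of a network often adjust their decisions by following the gradients of their own costs. If the game is strongly monotone [2], small gradient steps lead to its unique Nash equilibrium. This remains true under uncertainty as long as the agents minimize expected costs, because an average of strongly monotone games is strongly monotone.

Agents who guard against large losses behave differently. An agent who uses CVaR [3] averages only over its worst scenarios, and its rivals may influence which scenarios these are. Wang, Shen, Zavlanos and Johansson [1] exclude this influence by assuming costs of the form $f_i(x_i,\xi_i)+g_i(x)$. Under that assumption, they show that the risk-averse game is strongly monotone and that a first-order algorithm converges to its equilibrium in time average. The assumption fails whenever one agent's action has an uncertain effect on another agent's cost.

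In this paper, we determine what can replace convergence once such effects are allowed. We keep every realization of the game $m$-strongly monotone and assume smooth costs with bounded densities. We measure the departure from [1] by the number $R$ above, which is zero in their setting. We prove three results for small constant step sizes.

1. The algorithm of [1] approaches an attractor of dimension at most $(1+\mathcal O(\eta))R$, however large the action spaces are (Theorem 1).
2. For every real $R>2$, the dimension of the attractor can be arbitrarily close to $R$ (Theorem 2).
3. For every $R>2$, the convergence guarantee of [1] fails in a fixed quadratic game. In other games, the limit points of the sampled iterates fill a torus of dimension $\lceil R\rceil-2$. Both statements hold with high probability from an open set of initial actions (Theorem 3).

The examples allow any number $N\ge2$ of agents and any risk levels in $(0,1)$, and require one agent with $\kappa_i=0$. Except for the quadratic game, they depend on the step size. Each differs from a game covered by [1] only through zero-mean cost terms that the affected agent cannot influence.

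To our knowledge, no dimension bound of this kind was known for risk-averse games. The work [4] gives conditions on the risk level that keep regularized preference games strongly monotone. A periodic fictitious-play trajectory with a CVaR player is constructed in [5], and chaos in risk-sensitive population games is studied in [6]. Attractor dimensions of learning in random games are computed numerically in [7].

The closest results come from dynamical systems. The theorems of Douady and Oesterlé [8] and Hunt [9] bound the dimension of invariant sets of differentiable maps, and the related area-contraction method of Smith [10] has been applied to concave games in [11]. Those dimension theorems do not cover the projection onto a convex set, which is not differentiable. We handle it, with no loss in the constant, through the entropic Kneser–Poulsen inequality of Aishwarya and Li [12]. The link between dimension and Gaussian channels is known; see [14]. Our examples borrow two ideas: Smale's placement of prescribed dynamics on an attracting set [15], and Newhouse's use of small, rapid oscillations to create large horseshoes [16].

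Section II collects background. Section III defines the games and quantifies their loss of monotonicity. Section IV proves the dimension bound, and Section V gives the examples. Section VI concludes. The longer proofs are in the Appendix.

## II. Preliminaries

### A. Convex Games

Each of $N$ agents chooses an action $x_i$ in a compact convex set $\mathcal X_i\subset\mathbb R^d$. We write $\mathcal X=\prod_i\mathcal X_i\subset\mathbb R^n$, with $n=Nd$, and $\mathcal P_{\mathcal X}$ for the Euclidean projection. The symbols $\nabla_i$ and $\nabla_{-i}$ denote gradients in the action of agent $i$ and in the remaining actions. For a square matrix $A$, let $\operatorname{sym}A=(A+A^\top)/2$.

Suppose that each cost $C_i$ is convex in $x_i$, and let $F=(\nabla_iC_i)_{i=1}^N$. For every $\eta>0$, the Nash equilibria are the fixed points of
$$\Phi(x)=\mathcal P_{\mathcal X}\big(x-\eta F(x)\big).\tag{1}$$
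If $F$ is continuously differentiable on an open convex set, the game is $m$-strongly monotone there exactly when $\operatorname{sym}DF\succeq mI$.

### B. CVaR and VaR

Let $Z$ be a bounded random variable without atoms, and let $\alpha\in(0,1)$. Then $\mathrm{VaR}_\alpha[Z]=\inf\{\nu:\mathbb P\{Z\le\nu\}\ge1-\alpha\}$, and $\mathrm{CVaR}_\alpha[Z]$ is the mean of $Z$ given that $Z\ge\mathrm{VaR}_\alpha[Z]$. For an atomless cost $J(x,\xi)$ that is continuously differentiable in $x$ with bounded gradient, we have (see [17] and [1, Lemma 2])
$$\nabla\,\mathrm{CVaR}_\alpha[J(x,\xi)]=\frac1\alpha\,\mathbb E\big[\mathbf 1\{J\ge\mathrm{VaR}_\alpha[J]\}\,\nabla J\big].\tag{2}$$

### C. Dimension and Information

If $M(\delta)$ is the largest size of a $\delta$-separated subset of a compact set $K$, the upper box dimension of $K$ is $\dim_BK=\limsup_{\delta\to0}\ln M(\delta)/\ln(1/\delta)$. The Hausdorff dimension satisfies $\dim_HK\le\dim_BK$ and $\dim_H(K\times K')\ge\dim_HK+\dim_HK'$. A self-similar set made of $k$ disjoint copies of itself with ratio $q$ has Hausdorff dimension $\ln k/\ln(1/q)$; see [20].

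We write $\mathsf I$, $\mathsf H$ and $\mathsf h$ for mutual information, entropy and differential entropy. In information-theoretic statements, $Z$ and $Z'$ are independent standard Gaussian vectors of the appropriate sizes. The next lemma is the Shannon case of [12]. We include its short proof.

**Lemma 1.** *Let $X$ take finitely many values, and let $S,S'$ be maps into Euclidean spaces with $\|S'(x)-S'(x')\|\le\|S(x)-S(x')\|$ on these values. Then $\mathsf I(X;S'(X)+Z')\le\mathsf I(X;S(X)+Z)$.*

*Proof.* Let $Y_\tau=(\sqrt{1-\tau}\,S(X)+Z,\ \sqrt\tau\,S'(X)+Z')$. By [13], the derivative of the information of a Gaussian channel in its signal-to-noise ratio is half the minimum mean squared error of the signal. Apply this to each component of $Y_\tau$, conditionally on the other. If $X'$ is a conditionally independent copy of $X$ given $Y_\tau$, we obtain
$$\frac{d}{d\tau}\mathsf I(X;Y_\tau)=\frac14\mathbb E\big[\|S'(X)-S'(X')\|^2-\|S(X)-S(X')\|^2\big]\le0.$$
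Comparing $\tau=1$ with $\tau=0$ proves the claim. ∎

## III. Risk-Averse Games with Random Externalities

### A. Problem Formulation

Agent $i$ has a random cost $J_i(x,\xi_i)$, with $\xi_i\in\Xi_i$, and minimizes $C_i(x)=\mathrm{CVaR}_{\alpha_i}[J_i(x,\xi_i)]$, where $\alpha_i\in(0,1)$. The following assumptions hold on an open convex neighborhood of $\mathcal X$.

**Assumption 1.** *For every $(\xi_1,\dots,\xi_N)\in\prod_i\Xi_i$, the game with costs $J_i(\cdot,\xi_i)$ is $m$-strongly monotone, where $m>0$. Moreover,*
$$\big\|\nabla_{-i}J_i(x,\xi_i)-\mathbb E[\nabla_{-i}J_i(x,\xi_i)]\big\|\le\kappa_i.$$

**Assumption 2.** *Each $J_i$ is twice continuously differentiable in $x$, and $J_i$, $\nabla J_i$ and $\nabla^2J_i$ are bounded in norm by a constant $B$. The distribution function of $J_i(x,\xi_i)$ is $L_0$-Lipschitz for every $x$. The map $F$ is continuously differentiable, with $\|DF\|\le\ell$ for some $\ell\ge2m$.*

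Assumption 1 makes $J_i$, and hence $C_i$, convex in $x_i$. The decomposition in [1, Assumption 1] implies it with all $\kappa_i=0$. Assumption 2 asks for more smoothness than [1], but for no lower bound on the densities. We define
$$r_i=\frac{L_0\kappa_i^2}{4m\alpha_i},\qquad R=\sum_{i=1}^Nr_i.\tag{3}$$

### B. Monotonicity Analysis

Risk aversion can destroy monotonicity. The next lemma shows that the loss, summed over all directions, is at most $mR$. The covariance term in its proof is familiar from second derivatives of portfolio CVaR [18].

**Lemma 2.** *Under Assumptions 1 and 2, there is a continuous matrix function $Q$ on $\mathcal X$ such that*
$$\operatorname{sym}DF(x)\succeq m\big(I-Q(x)\big),\qquad Q(x)\succeq0,\qquad\operatorname{tr}Q(x)\le R.\tag{4}$$

*Proof.* Let $\Theta$ be the distribution function of $\mathcal N(0,\sigma^2)$. Define $\nu_i(x)$ by $\mathbb E\,\Theta(J_i-\nu_i)=\alpha_i$, and let
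$$F_i^\sigma=\alpha_i^{-1}\mathbb E\big[\Theta(J_i-\nu_i)\nabla_iJ_i\big].$$
The density bound gives $\mathbb E|\Theta(J_i-\nu_i)-\mathbf 1\{J_i\ge\nu_i\}|\le L_0\sigma$, and therefore $|\mathbb P\{J_i\ge\nu_i\}-\alpha_i|\le L_0\sigma$. Since tail events are nested, (2) yields $\|F_i^\sigma-F_i\|\le2BL_0\sigma/\alpha_i$.

Let $p_i=\mathbb E\,\Theta'(J_i-\nu_i)\in(0,L_0]$. A tilde denotes moments under the law of $\xi_i$ reweighted by $\Theta'(J_i-\nu_i)/p_i$. The implicit function theorem gives $\nabla\nu_i=\tilde{\mathbb E}\nabla J_i$. Let $\pi_i\in\mathbb R^n$ be the vector $\nabla_{-i}J_i-\mathbb E\nabla_{-i}J_i$, with zeros in block $i$. For $v\in\mathbb R^n$, put $a_i=\langle\nabla_iJ_i,v_i\rangle$ and $b_i=\langle\pi_i,v\rangle$. Differentiation gives
$$\langle DF^\sigma v,v\rangle=\sum_i\mathbb E\Big[\frac{\Theta(J_i-\nu_i)}{\alpha_i}\langle D(\nabla_iJ_i)v,v_i\rangle\Big]+\sum_i\frac{p_i}{\alpha_i}\widetilde{\operatorname{Cov}}(a_i+b_i,a_i).$$
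Each factor $\Theta(J_i-\nu_i)/\alpha_i$ is a probability density with respect to the law of $\xi_i$. The first sum is therefore an average of the Jacobian forms of realized games, under the product of the reweighted laws. It is at least $m\|v\|^2$. For the second sum,
$$\widetilde{\operatorname{Cov}}(a_i+b_i,a_i)=\widetilde{\operatorname{Var}}(a_i+b_i/2)-\tfrac14\widetilde{\operatorname{Var}}(b_i)\ge-\tfrac14\tilde{\mathbb E}\,b_i^2.$$
Thus $DF^\sigma$ satisfies (4) with $Q=\sum_i\frac{p_i}{4m\alpha_i}\tilde{\mathbb E}[\pi_i\pi_i^\top]$.

The set $\mathcal M$ of matrices that satisfy (4) for some $Q$ is closed and convex. Hence, for a smooth probability kernel $k$ of small support, $D(F*k)=\lim_{\sigma\to0}D(F^\sigma*k)$ lies in $\mathcal M$. Shrinking the support gives $DF(x)\in\mathcal M$. Finally, let $Q(x)$ be the positive part of $I-\operatorname{sym}DF(x)/m$. It is continuous, and its trace is at most $R$ by monotonicity of eigenvalues. ∎

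If $R<1$, the game is $m(1-R)$-strongly monotone, which for $R=0$ is the conclusion of [1, Lemma 1]. Our interest is in larger $R$.

## IV. The Attractor of Risk-Averse Learning

### A. Algorithm Description

We study Algorithm 1 of [1], run indefinitely with a constant step size $\eta$. At episode $t$, agent $i$ draws a new sample $\xi_i^t$, independently of the past, and evaluates its cost on all samples drawn so far. Let $\hat\nu_{i,t}(x)$ be the VaR of the empirical distribution of $J_i(x,\xi_i^1),\dots,J_i(x,\xi_i^t)$. The update is
$$\begin{aligned}\hat F_{i,t}(x)&=\frac1{t\alpha_i}\sum_{k=1}^t\mathbf 1\{J_i(x,\xi_i^k)\ge\hat\nu_{i,t}(x)\}\,\nabla_iJ_i(x,\xi_i^k),\\x_{t+1}&=\mathcal P_{\mathcal X}\big(x_t-\eta\hat F_t(x_t)\big).\end{aligned}\tag{5}$$
Because $x_t$ depends on the samples, we control the error uniformly in $x$.

**Lemma 3.** *Under Assumption 2, the errors $\bar e_t=\sup_{x\in\mathcal X}\|\hat F_t(x)-F(x)\|$ are bounded by a constant and tend to zero almost surely.*

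*Proof.* Boundedness follows from $\|\nabla J_i\|\le B$. Consider the functions $\mathbf 1\{J_i(x,\cdot)\ge\nu\}$ and their products with the coordinates of $\nabla_iJ_i(x,\cdot)$, for $(x,\nu)\in\mathcal X\times[-B,B]$. As $(x,\nu)$ ranges over a ball of radius $\epsilon$, the gradient changes by $\mathcal O(\epsilon)$, and the indicator changes only on an event of probability $\mathcal O(\epsilon)$. These classes thus have finite $L^1$ bracketing numbers, so their sample means converge uniformly, almost surely [19, Theorem 19.4].

The empirical probabilities of $\{J_i>\hat\nu_{i,t}\}$ and $\{J_i\ge\hat\nu_{i,t}\}$ enclose $\alpha_i$. Since $J_i$ has no atoms, both of them, and the true probability of the same events, converge to $\alpha_i$ uniformly in $x$. Tail events are nested, so replacing $\hat\nu_{i,t}$ by the true VaR changes the expectation in (2) by $o(1)$, uniformly in $x$. ∎

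### B. Dimension Analysis

The *attractor* of the game is
$$\mathcal A_\eta=\bigcap_{t\ge0}\Phi^t(\mathcal X).$$
By compactness, $\Phi(\mathcal A_\eta)=\mathcal A_\eta$. The attractor contains every set that $\Phi$ maps onto itself, and in particular every Nash equilibrium.

Let $\Omega$ be the set of limit points of (5). By Lemma 3, $x_{t+1}-\Phi(x_t)\to0$ almost surely. Passing to convergent subsequences gives
$$\Phi(\Omega)=\Omega\subseteq\mathcal A_\eta\quad\text{almost surely}.\tag{6}$$

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $0<\eta<m/\ell^2$. Then the iterates (5) satisfy $\operatorname{dist}(x_t,\mathcal A_\eta)\to0$ almost surely, and*
$$\dim_B\mathcal A_\eta\le\frac{R}{1-\eta\ell^2/m}.$$

*Proof.* See Appendix A. ∎

The bound does not involve the dimension or the shape of the action sets. Letting $\eta\to0$ also shows that the set of Nash equilibria has box dimension at most $R$.

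## V. Lower Bounds

Throughout this section, we fix $N\ge2$, $m,L_0>0$, $\alpha_i\in(0,1)$ and $\kappa_i\ge0$, **with $\kappa_N=0$**. If all $\kappa_i$ are positive, the results apply with $R-\min_jr_j$ in place of $R$.

We call a game *admissible* if it satisfies Assumptions 1 and 2 with these parameters, its cost densities are smooth and bounded below on their ranges, and its costs have the form
$$J_i(x,\xi_i)=f_i(x_i,\xi_i)+g_i(x)+h_i(x_{-i},\xi_i).\tag{7}$$
Here $f_i$ is affine in $x_i$, the game $(g_i)$ is $m$-strongly monotone, and $h_i$ is linear in $x_{-i}$ with mean zero. The term $h_i$ is the only departure from [1]. It changes no best response in any realized game or in the risk-neutral game.

Our first tool is a converse of Lemma 2 for constant $Q$.

**Lemma 4.** *Let $\mathcal Y\subset\mathbb R^d$ be a closed ball centered at zero. Let $G:\mathbb R^d\to\mathbb R^d$ be smooth, with $\|DG\|\le\ell_G$ and $\operatorname{sym}DG\succeq m(I-Q_0)$ for a constant matrix $Q_0\succeq0$ with $\operatorname{tr}Q_0<R$. Put $\Psi(y)=\mathcal P_{\mathcal Y}(y-\eta G(y))$.*

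*There are constants $a,\beta,C,\eta_0>0$ and an admissible game with actions*
$$x_i=a\beta z_i\ \ (i<N),\qquad x_N=ay,\qquad z_i,y\in\mathcal Y,$$
*with the following property. Let $\delta(x)=\max_{i<N}\|z_i-y\|$. For all $\eta\le\eta_0$, $x\in\mathcal X$ and $e\in\mathbb R^n$, the point $x^+=\mathcal P_{\mathcal X}(x-\eta F(x)-\eta e)$ satisfies*
$$\delta(x^+)+\|y^+-\Psi(y)\|\le(1-\eta m)\,\delta(x)+C\eta\|e\|.\tag{8}$$
*These constants, the bound $\ell$, and the random terms $f_i,h_i$ depend on $G$ only through $\ell_G$ and $Q_0$. If $G$ is linear, the costs are quadratic in $x$.*

*Proof.* See Appendix B. ∎

For $K\subseteq\mathcal Y$, call $\{x:z_1=\dots=z_{N-1}=y\in K\}$ the *lift* of $K$. Taking $e=0$ in (8) shows that $\Phi$ acts on the lift of $\mathcal Y$ exactly as $\Psi$. It also shows that the Nash equilibria are the lifts of the fixed points of $\Psi$.

Our second tool is a flow whose invariant set is nearly as large as its Jacobian permits.

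**Lemma 5.** *For all $s,\epsilon\in(0,1)$, there is a smooth vector field $W$ on $\mathbb R^3$, with bounded Jacobian and*
$$\operatorname{sym}DW\preceq\operatorname{diag}(s,0,-1)+\epsilon I,$$
*whose flow has a compact invariant set of Hausdorff dimension at least $2+s-\epsilon$.*

*Proof.* See Appendix C. ∎

We can now show that Theorem 1 is optimal.

**Theorem 2.** *Let $\kappa_N=0$, $R>2$ and $\epsilon>0$. There are $\ell$ and $\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$, some admissible game with $d=\lceil R\rceil$ and $\|DF\|\le\ell$ satisfies*
$$\dim_H\mathcal A_\eta\ge R-\epsilon.$$

*Proof.* Choose $s,\epsilon'\in(0,1)$ with $d-1+s-\epsilon'\ge R-\epsilon$ and $d-1+s+2d\epsilon'<R$. Take $W$ and its invariant set $K_0$ from Lemma 5, with parameters $s,\epsilon'$. Extend $W$ to $\mathbb R^d$ by adding $d-3$ coordinates that do not move. The flow $\varphi_t$ of $mW$ preserves $K=K_0\times[0,1]^{d-3}$, and $\dim_HK\ge R-\epsilon$.

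Define $G(y)=(y-\varphi_\eta(y))/\eta$. Then
$$DG=-\frac m\eta\int_0^\eta DW(\varphi_t)\,D\varphi_t\,dt,$$
where $D\varphi_t=I+\mathcal O(\eta)$ uniformly. For all small $\eta$, Lemma 4 therefore applies with a fixed $\ell_G$ and
$$Q_0=\operatorname{diag}(1+s,1,0,1,\dots,1)+2\epsilon'I.$$
Take $\mathcal Y\supseteq K$. On $K$ we have $\Psi=\varphi_\eta$, so $\Psi(K)=K$. Hence the lift of $K$ lies in $\mathcal A_\eta$. ∎

We do not claim that the sampled iterates fill this fractal set. For the iterates themselves, we have the following result.

**Theorem 3.** *Let $\kappa_N=0$ and $R>2$.*

*(a) There are an admissible quadratic game with $d=2$ and a unique Nash equilibrium $x^*$, a constant $c>0$, and a nonempty open set of initial actions with the following property. For every $\gamma\in(0,1)$ and all sufficiently small $\eta$, the iterates (5) satisfy $\|x_t-x^*\|\ge c$ for all $t$, with probability at least $1-\gamma$.*

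*(b) Let $k$ be an integer with $1\le k<R-1$, and let $\gamma\in(0,1)$. For every sufficiently small $\eta$, there are an admissible game and a nonempty open set of initial actions from which $\Omega$ is a smooth $k$-dimensional torus with probability at least $1-\gamma$. The bound $\ell$ does not depend on $\eta$.*

*Proof.* See Appendix D. ∎

Part (a) covers the step size $\eta\propto T^{-1/2}$ used in [1, Theorem 1]. With that choice, $\frac1T\sum_{t\le T}\|x_t-x^*\|^2\ge c^2$ with probability tending to one.

The restriction $R>2$ has a classical explanation. For $R<2$, Lemma 2 shows that the two largest eigenvalues of $-\operatorname{sym}DF$ have a negative sum. If $-F$ also points strictly into $\mathcal X$ along its boundary, Smith's theorem [10] implies that every trajectory of $\dot x=-F(x)$ converges to an equilibrium.

## VI. Conclusion

We studied the first-order algorithm of [1] in smooth CVaR games with strongly monotone realizations, without its separability assumption. For small steps, the number $R$ bounds the dimension of the attractor up to a factor $1+\mathcal O(\eta)$. For every $R>2$, no smaller bound in terms of $R$ holds, and the convergence guarantee fails. We have not determined the largest possible dimension for $1\le R\le2$. Our lower bounds concern this algorithm and do not rule out other methods of finding an equilibrium.

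## Appendix

### A. Proof of Theorem 1

Convergence to $\mathcal A_\eta$ follows from (6). For the dimension bound, define
$$\mathcal I(s)=\sup_X\mathsf I(X;\sqrt s\,X+Z),$$
where $X$ ranges over finitely supported random points of $\mathcal A_\eta$. This function is finite and nondecreasing in $s>0$.

*Step 1: information bounds dimension.* Let $X$ be uniform on a largest $\delta$-separated subset of $\mathcal A_\eta$, and let $s=\delta^{-2}\ln^2(1/\delta)$. Nearest-point decoding fails with probability at most $\mathbb P\{\|Z\|\ge\frac12\ln(1/\delta)\}$, which tends to zero with $\delta$. Fano's inequality gives $\mathcal I(s)\ge(1-o(1))\ln M(\delta)-\ln2$. Hence
$$\dim_B\mathcal A_\eta\le\limsup_{s\to\infty}\frac{2\,\mathcal I(s)}{\ln s}.\tag{9}$$

*Step 2: a local distance bound.* Fix $\epsilon>0$, and put $\lambda=1-2\eta m+\eta^2\ell^2\in(0,1)$. The function $Q$ in Lemma 2 is uniformly continuous. Thus there is $\varrho>0$ such that every cube $c$ of side $\varrho$ has a matrix $Q_c\succeq0$ with $\operatorname{tr}Q_c\le R+\epsilon$ and $Q\preceq Q_c$ on $c\cap\mathcal X$. Let $S_c=(2\eta mQ_c/\lambda)^{1/2}$. For $x,x'\in c\cap\mathcal X$, integrate (4) along the segment joining them. Since the projection is nonexpansive,
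$$\lambda^{-1}\|\Phi(x)-\Phi(x')\|^2\le\|x-x'\|^2+\|S_c(x-x')\|^2.\tag{10}$$

*Step 3: the effect of one update.* Because $\Phi(\mathcal A_\eta)=\mathcal A_\eta$, every finitely supported random point of $\mathcal A_\eta$ can be written as $\Phi(X)$ for another such point $X$. Let $Y=\sqrt s\,X+Z$.

Partition $\mathbb R^n$ by a grid of side $\varrho$. If the grid is shifted uniformly at random, $X$ and $Y/\sqrt s$ lie in different cubes with probability at most $n/(\varrho\sqrt s)$. Fix a shift for which this bound holds, and let $c$ be the cube containing $X$. The number of cubes meeting $\mathcal X$ is bounded independently of the shift. Fano's inequality therefore gives $\mathsf H(c\mid Y)=o(1)$ as $s\to\infty$, uniformly in $X$.

Let $Y'=\sqrt s\,S_cX+Z'$. By (10), Lemma 1 applies conditionally on $c$. Together with the chain rule, it gives
$$\begin{aligned}\mathsf I\big(\Phi(X);\sqrt{s/\lambda}\,\Phi(X)+Z\big)&\le\mathsf H(c)+\mathsf I\big(X;\sqrt{s/\lambda}\,\Phi(X)+Z\mid c\big)\\&\le\mathsf H(c)+\mathsf I(X;Y,Y'\mid c)\\&=\mathsf I(X;Y)+\mathsf H(c\mid Y)+\mathsf I(X;Y'\mid Y,c).\end{aligned}$$
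Since $Y'-S_cY=Z'-S_cZ$, the last term satisfies
$$\begin{aligned}\mathsf I(X;Y'\mid Y,c)&\le\mathsf h(Z'-S_cZ\mid c)-\mathsf h(Z')\\&=\tfrac12\mathbb E\ln\det(I+S_c^2)\le\frac{\eta m(R+\epsilon)}\lambda.\end{aligned}$$
Taking the supremum over $X$, we obtain
$$\mathcal I(s/\lambda)\le\mathcal I(s)+\frac{\eta m(R+\epsilon)}\lambda+o(1).\tag{11}$$

*Step 4: iteration.* Sum (11) along $s=\lambda^{-j}$, use the monotonicity of $\mathcal I$ and (9), and let $\epsilon\to0$. This gives
$$\dim_B\mathcal A_\eta\le\frac{2\eta mR}{\lambda\ln(1/\lambda)}.$$
Put $q=\eta\ell^2/(2m)<1/2$. Then $\ln(1/\lambda)\ge1-\lambda=2\eta m(1-q)$. Also $\lambda\ge1-2\eta m\ge1-q$, because $\ell\ge2m$. The right side is thus at most $R/(1-q)^2\le R/(1-2q)$. ∎

### B. Proof of Lemma 4

Choose $\epsilon>0$ so that $Q=Q_0+\epsilon I$ has trace less than $R$. Put $w_i=r_i/R$ and $L=L_0\operatorname{tr}Q/R<L_0$. All sums below are over $i<N$, so $\sum w_i=1$. We choose $\Gamma$, $\beta$ and $a$ in this order.

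*The costs.* For $i<N$, define
$$\begin{aligned}g_i&=a^2\Big[\tfrac\Gamma2\|z_i-y\|^2+\big\langle mw_iQy+\beta^2G(y),\,z_i\big\rangle\Big],\\g_N&=a^2\Big[\tfrac\Gamma2\sum\|z_i-y\|^2+\langle G(z_1),y\rangle\Big].\end{aligned}$$
Let $U_1,\dots,U_N$ be uniform on $[0,1/L]$, and put $\nu_i=(1-\alpha_i)/L$. Let $\chi_i$ be a smooth function with values in $[0,1]$ that equals one near $\nu_i$ and vanishes near $0$ and $1/L$.

Independently of $U_i$, draw a vector from an orthonormal eigenbasis of $Q$, with probability proportional to its eigenvalue. Multiply it by $\kappa_i/2$ and by a fair random sign, and call the result $b_i$. Then $\mathbb Eb_i=0$ and $\mathbb E[b_ib_i^\top]=\kappa_i^2Q/(4\operatorname{tr}Q)$. Set
$$V_i=a\langle b_i,z_i-2y\rangle,\qquad J_i=g_i+U_i+\chi_i(U_i)V_i,\qquad J_N=g_N+U_N.$$
These costs have the form (7), with $h_i=-2\chi_i(U_i)\langle b_i,x_N\rangle$. The gradient of $h_i$ has mean zero and norm at most $\kappa_i$.

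*Monotonicity.* The random terms are affine in $x$, so all realizations have the same Jacobian. Its quadratic form in the direction $(\beta p_1,\dots,\beta p_{N-1},q)$ is
$$\Gamma S^2+\sum\big\langle(mw_iQ+\beta^2DG(y))q,\,p_i\big\rangle+\langle DG(z_1)p_1,q\rangle,$$
where $S^2=\sum\|p_i-q\|^2$. Write $p_i=q+(p_i-q)$ and use $mQ+\operatorname{sym}DG\succeq m(1+\epsilon)I$. The form is at least
$$\Gamma S^2+m(1+\epsilon)\|q\|^2-(mR+\ell_G)S\|q\|-\mathcal O(\beta^2)(S^2+\|q\|^2).$$
Take $\Gamma=1+(mR+\ell_G)^2/(2m\epsilon)$. The first three terms then add up to at least $S^2+m(1+\epsilon/2)\|q\|^2$. For small $\beta$, the form is therefore at least $m(\|q\|^2+\beta^2\sum\|p_i\|^2)$, which proves Assumption 1. We also require $\beta\le1$ and $\Gamma/\beta^2\ge m+2c_0$, where $c_0=N\Gamma+\ell_G$.

*Densities and CVaR.* Choose $a$ so small that, whenever $z_i,y\in2\mathcal Y$, we have $\chi_i=1$ on $[\nu_i-|V_i|,\nu_i+|V_i|]$ and $|V_i|\,\|\chi_i'\|_\infty\le1-L/L_0$. Given $b_i$, the map $u\mapsto u+\chi_i(u)V_i$ is then an increasing diffeomorphism of $[0,1/L]$ with derivative in $[L/L_0,2]$. Hence each cost has a smooth density with values in $[L/2,L_0]$ on its range.

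Moreover, $J_i-g_i\ge\nu_i$ holds exactly when $U_i\ge\nu_i-V_i$. Given $b_i$, this event has probability $\alpha_i+LV_i$. Since $\mathbb EV_i=0$, the VaR of $J_i$ is $g_i+\nu_i$. Similarly, $\mathbb E[\mathbf 1\{U_i\ge\nu_i-V_i\}\chi_i(U_i)\mid b_i]$ is a constant plus $LV_i$. By (2), the random terms contribute
$$\frac L{\alpha_i\beta}\mathbb E[V_ib_i]=\frac a\beta\,mw_iQ(z_i-2y)$$
to $F_i$. Adding the gradients of the deterministic terms gives
$$\begin{aligned}F_i&=\frac a\beta\Big[(\Gamma I+mw_iQ)(z_i-y)+\beta^2G(y)\Big],\\F_N&=a\Big[\Gamma\sum(y-z_i)+G(z_1)\Big].\end{aligned}$$
Thus Assumption 2 holds, with $\ell$ depending on $G$ only through $\ell_G$ and $Q_0$.

*The update.* In the scaled variables,
$$\begin{aligned}z_i^+&=\mathcal P_{\mathcal Y}\Big(z_i-\frac\eta{\beta^2}(\Gamma I+mw_iQ)(z_i-y)-\eta G(y)-\frac{\eta e_i}{a\beta}\Big),\\y^+&=\mathcal P_{\mathcal Y}\Big(y-\eta\Gamma\sum(y-z_i)-\eta G(z_1)-\frac{\eta e_N}a\Big).\end{aligned}$$
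Let $\eta\le\eta_0=\beta^2/(\Gamma+mR)$. Comparing both arguments with $y-\eta G(y)$ gives
$$\begin{aligned}\|z_i^+-\Psi(y)\|&\le(1-\eta\Gamma/\beta^2)\,\delta(x)+\eta\|e\|/(a\beta),\\\|y^+-\Psi(y)\|&\le\eta c_0\,\delta(x)+\eta\|e\|/a.\end{aligned}$$
The left side of (8) is at most the first bound plus twice the second. This proves (8) with $C=3/(a\beta)$. ∎

### C. Proof of Lemma 5

The flow circulates near a circle. On each turn it shears the normal plane, rotates it, and then spends a long time stretching it. The stretching phase determines the dimension.

*Step 1: the field.* Near the unit circle, use the coordinates $((1+u)\cos\theta,(1+u)\sin\theta,v)$, and let $\varrho=\sqrt{u^2+v^2}$. Fix the following smooth functions.

- $\chi_1(\theta)\in[0,1]$ equals one near $0$ and is supported in $|\theta|<\epsilon/2$.
- $\chi_2(\theta)\ge0$ is nonzero and supported in $(1,2)$.
- $\psi:[2,3]\to[0,\pi/2]$ equals $0$ near $2$ and $\pi/2$ near $3$.
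- $\zeta_0(\varrho)$ equals one for $\varrho\le1/4$ and zero for $\varrho\ge1/2$.

For a small $\epsilon_1\in(0,1/4)$, let $\zeta(\varrho)\in[0,1]$ be smooth, equal to one near $0$ and to zero for $\varrho\ge\epsilon_1$, with $\varrho|\zeta'|\le\epsilon_1$. It exists because $\int_0d\varrho/\varrho$ diverges. For $\mu\in(0,1]$, put
$$\omega(\theta)=\epsilon_1(1-\cos\theta+\mu),\qquad\rho(\theta)=\psi'\omega+\sin\psi\cos\psi,$$
with $\rho=0$ outside $[2,3]$. Let $\phi$ be any smooth function with $\phi(0)=0$ and $|\phi'|\le\epsilon_1$. Define $W$ by
$$\dot\theta=\zeta_0\,\omega,\qquad\dot u=\zeta\,(s\chi_1u-\rho v),\qquad\dot v=-v+\zeta\,(\chi_2\phi(u)+\rho u),$$
and by $W=(0,0,-v)$ outside the tube $\varrho\le1/2$.

Let $e_u=(\cos\theta,\sin\theta,0)$ and $e_v=(0,0,1)$. In Cartesian coordinates,
$$DW=-e_ve_v^\top+s\zeta\chi_1\,e_ue_u^\top+\zeta\rho\,(e_ve_u^\top-e_ue_v^\top)+\mathcal O(\epsilon_1).$$
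Indeed, each remaining term contains a factor $\omega$, $\omega'$ or $\phi'$, or is $\mathcal O(\varrho+\varrho|\zeta'|)$ on the support of $\zeta$. The estimate is uniform in $\mu$ and $\phi$. The third term is skew-symmetric, and $e_ue_u^\top\preceq\operatorname{diag}(1,0,0)+\frac\epsilon2I$ on the support of $\chi_1$. We can thus fix $\epsilon_1$ so that the Jacobian bound holds for all $\mu$ and $\phi$.

*Step 2: the return map.* Consider orbits that stay where $\zeta=1$, and follow them from $\theta=1$ to $\theta=2\pi+1$.

On $[1,2]$, the point $(u,v)$ moves to $(u,\tilde v)$, where $\tilde v=a_1v+a_2\phi(u)$ and $a_1,a_2>0$.

On $[2,3]$, the motion is linear, and the polar angle $\vartheta$ of $(u,v)$ obeys $\dot\vartheta=\rho-\sin\vartheta\cos\vartheta$. By the choice of $\rho$, one solution is $\vartheta=\psi(\theta)$. The transition map therefore sends the positive $u$-axis to the positive $v$-axis. Its determinant is positive, so it has the form $(u,\tilde v)\mapsto(-a_3\tilde v,\ a_4u+a_5\tilde v)$ with $a_3,a_4>0$.

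The numbers $a_1,\dots,a_5$ do not depend on $\phi$. They have finite limits as $\mu\to0$, and the first four limits are positive.

On $[3,2\pi+1]$, the transition map is $\operatorname{diag}(\Lambda,e^{-\tau})$, where $\tau=\int d\theta/\omega$ and $\ln\Lambda=s\int\chi_1\,d\theta/\omega$ over this interval. As $\mu\to0$, we have $\tau\to\infty$ and $\ln\Lambda=s\tau+\mathcal O(1)$.

Eliminating $\tilde v$, we find that $(u_j,v_j)_{j\in\mathbb Z}$ is an orbit of the return map exactly when
$$u_{j+1}+\Delta u_{j-1}=f(u_j),\qquad v_j=e^{-\tau}\Big(a_4u_{j-1}-\frac{a_5u_j}{a_3\Lambda}\Big),\tag{12}$$
where
$$\Delta=a_1a_3a_4\Lambda e^{-\tau},\qquad f(u)=a_1a_5e^{-\tau}u-a_2a_3\Lambda\phi(u).$$
For small $\mu$, we have $0<\Delta<1$. Moreover, there is $c_1>0$, independent of small $\mu$, such that every smooth $f$ with $f(0)=0$ and $|f'|\le c_1\Lambda$ arises from an allowed $\phi$.

*Step 3: a horseshoe.* Let $k=\lfloor c_1\Lambda/12\rfloor$, $M=10k$ and $q=\Delta/M$. For a scale $h>0$, let $\mathcal D=\{h/k,2h/k,\dots,h\}$. For each $p\in\mathcal D$, define
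$$f(u)=(M+q)u-(M-q)p\qquad\text{on }[p,\ p+h/(4k)].$$
On these intervals, $0\le f\le3h$ and $f'\le11k$. The intervals are at distance at least $3h/(4k)$ from one another and from zero. Hence $f$ has a smooth extension with $f(0)=0$ and $|f'|\le12k\le c_1\Lambda$.

Given any sequence $(p_j)\in\mathcal D^{\mathbb Z}$, put
$$A_j^+=\sum_{l\ge0}M^{-l}p_{j+l},\qquad A_j^-=\sum_{l\ge1}q^lp_{j-l},\qquad u_j=A_j^++A_j^-.$$
Then $0\le u_j-p_j\le2h/(M-1)\le h/(4k)$, and
$$u_{j+1}=MA_j^++qA_j^--(M-q)p_j,\qquad u_{j-1}=A_j^+/M+A_j^-/q.$$
Since $\Delta=Mq$, the sequence $(u_j)$ solves the first equation in (12). Define $v_j$ by the second.

For fixed $\mu$, the points $(u_j,v_j)$ are $\mathcal O(h)$. So are the orbit segments between them, because the normal velocity is $\mathcal O(\varrho)$ and the return time is fixed. Choosing $h$ small keeps all these orbits where $\zeta=1$. Their union $K$ is compact and invariant.

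*Step 4: dimension.* By the formulas for $u_0$, $u_{-1}$ and $v_0$, the section of $K$ at $\theta=1$ is an invertible linear image of the set of pairs $(A_0^+,A_0^-)$. These two coordinates vary independently over self-similar sets with $k$ disjoint pieces and ratios $1/M$ and $q$. The set $K$ contains a diffeomorphic image of this section times an interval. Therefore
$$\dim_HK\ge1+\frac{\ln k}{\ln M}+\frac{\ln k}{\ln(1/q)}.$$
As $\mu\to0$, both $\ln k$ and $\ln M$ equal $s\tau+\mathcal O(1)$, while $\ln(1/q)=\tau+\mathcal O(1)$. The right side tends to $2+s$, so a small $\mu$ completes the proof. ∎

### D. Proof of Theorem 3

*A trapping argument.* Consider a game from Lemma 4. Suppose that a compact set $K\subseteq\mathcal Y$ and constants $\sigma\in(0,m]$ and $\varrho>0$, all independent of $\eta$, satisfy
$$\operatorname{dist}(\Psi(y),K)\le(1-\eta\sigma)\operatorname{dist}(y,K)\tag{13}$$
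for all $y\in\mathcal Y$ with $\operatorname{dist}(y,K)\le\varrho$. Let $E_t=\delta(x_t)+\operatorname{dist}(y_t,K)$. Whenever $E_t\le\varrho$, inequality (8) gives
$$E_{t+1}\le(1-\eta\sigma)E_t+C\eta\,\bar e_t.\tag{14}$$

The errors $\bar e_t$ do not depend on $\eta$ except through $G$. The set of samples in the empirical tail at a given $x$ does not depend on $G$, because $g_i$ shifts all sampled costs equally. Thus $G$ enters $\hat F_{i,t}-F_i$ only through the term $(\hat\alpha_{i,t}/\alpha_i-1)\nabla_ig_i$, where $\hat\alpha_{i,t}$ is the fraction of samples in the tail. The proof of Lemma 3 shows that $\hat\alpha_{i,t}\to\alpha_i$ uniformly in $x$. Hence Lemma 3 holds uniformly over maps $G$ that share $\ell_G$, $Q_0$ and a bound on $\mathcal Y$.

Choose $t_0$ so that, with probability at least $1-\gamma$, we have $C\bar e_t\le\sigma\varrho$ for all $t\ge t_0$. Since the errors are bounded, $C\eta\sum_{t<t_0}\bar e_t\le\varrho/2$ for all small $\eta$. If $E_1<\varrho/2$, induction in (14) shows that $E_t\le\varrho$ for all $t$ on this event. Then (14) and $\bar e_t\to0$ give $E_t\to0$. The condition $E_1<\varrho/2$ holds on a nonempty open set of initial actions.

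*Part (a).* Identify $\mathbb R^2$ with $\mathbb C$. Let $\mathcal Y$ be the unit disc and $K$ the unit circle. Take
$$G(y)=-\sigma(1+\mathrm i)y,\qquad0<\sigma<m\min\{1,(R-2)/2\}.$$
Lemma 4 applies with $Q_0=(1+\sigma/m)I$ and gives a quadratic game that does not depend on $\eta$. The map $\Psi$ changes the argument of every nonzero point, so $x^*=0$ is the only Nash equilibrium. Since $|\Psi(y)|\ge\min\{1,(1+\eta\sigma)|y|\}$, inequality (13) holds with $\varrho=1/2$. With probability at least $1-\gamma$, we get $|y_t|\ge1/2$ for all $t$, and hence $\|x_t-x^*\|\ge a/2$.

*Part (b).* Embed the torus $(\mathbb R/\mathbb Z)^k$ as a smooth hypersurface $K\subset\mathbb R^{k+1}$. On a tubular neighborhood of radius $2\varrho$, use the coordinates $(\theta,u)$, where $u$ is the signed distance to $K$. Let $\mathcal Y$ contain this neighborhood. Consider the field
$$\dot\theta=\sigma\omega,\qquad\dot u=-2\sigma u,\qquad\omega\in[0,1]^k,$$
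multiplied by a fixed cutoff that is supported in the neighborhood and equals one for $|u|\le\varrho$. Let $\varphi_t$ be its flow, and put $G(y)=(y-\varphi_\eta(y))/\eta$.

Both $G$ and $DG$ are $\mathcal O(\sigma)$, uniformly in $\omega$ and small $\eta$. Since $k+1<R$, we can fix $\sigma\in(0,m]$ so small that Lemma 4 applies with $Q_0$ a fixed multiple of $I$. For $|u|\le\varrho$, the map $\Psi$ multiplies $u$ by $e^{-2\eta\sigma}$, so (13) holds for small $\eta$.

Given $\eta$, choose $\omega$ so that $1,\eta\sigma\omega_1,\dots,\eta\sigma\omega_k$ are linearly independent over $\mathbb Q$. By Kronecker's theorem, every forward orbit of $\Psi$ in $K$ is dense in $K$. By (6) and the trapping argument, with probability at least $1-\gamma$ the set $\Omega$ is a nonempty compact invariant subset of the lift of $K$. It is therefore the whole lift. ∎
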